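\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Stability of a vacation queue with impatient customers\\ without renovating events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single-server queue with impatient customers and single vacations under stationary ergodic input, with integrable inter-arrival, service and vacation times. Let $\rho_\infty$ be the load of the customers with infinite patience. If $\rho_\infty<1$, a stationary workload exists, on an extension of the probability space, for at least one of two rules for breaking ties. An example shows that the usual rule may admit none. When the inter-arrival times are not purely atomic given the rest of the input, $\rho_\infty<1$ is necessary and sufficient for the usual rule. When they are spread out in the same conditional sense and $\rho_\infty<1$, there are finitely many ergodic non-anticipative regimes, and the Ces\`aro averages of the workload laws converge in total variation. For mutually independent i.i.d.\ sequences with $\rho_\infty<1$, the stationary law is unique provided that patience is finite with positive probability and that service time minus inter-arrival time satisfies Cram\'er's condition. None of these results requires the system to empty. We also weaken the known condition for coupling and, for independent input with finite patience, extend a subexponential tail equivalence to renewal arrivals.
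\end{abstract}

\section{Introduction}

We consider a server that takes one vacation when it runs out of work, and whose customers give up if their wait would exceed a deadline. A link that carries real-time packets, and turns to background traffic when none is waiting, behaves in this way. Boumahdaf \cite{B16} described the workload by a stochastic recursion driven by a stationary ergodic sequence of inter-arrival times $\tau_n$, service times $\sigma_n$, deadlines $D_n$ and vacations $V_n$. The recursion is neither monotone nor continuous, so the construction of Loynes \cite{Loynes} does not apply.

Theorem~3.1 of \cite{B16} assumes that the four variables are integrable and that
\begin{equation}\label{old}
\EE V<\EE\tau,\qquad
\PP\Big(\sup_{j\ge1}\Big(\sigma_{-j}+D_{-j}+\sum_{i=1}^j(V_{-i}-\tau_{-i})\Big)\le0\Big)>0 .
\end{equation}
Using renovating events \cite{Borovkov}, it gives a unique stationary solution, with strong coupling, for an auxiliary sequence from which the history-dependent transitions have been deleted. Condition \eqref{old} requires that one inter-arrival time can cover a deadline, a service and a vacation together.

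We remove both parts of \eqref{old} and treat the full workload sequence. Our main result is Theorem~\ref{main}. If the customers with infinite patience bring a load less than one, a stationary regime exists for at least one of two rules for breaking ties. Under three increasingly strong assumptions on the randomness of the input, this load condition is necessary and sufficient for the usual rule, the ergodic regimes are finite in number, and the regime is unique. For independent input with deadlines not all infinite, Theorem~\ref{iid} gives uniqueness under the load condition and Cram\'er's condition on $\sigma-\tau$. These regimes live on an extension of the probability space and are approached in Ces\`aro mean; examples show that both restrictions are needed. Theorem~\ref{coupling} recovers strong coupling under a condition strictly weaker than \eqref{old}.

Without vacations, stability for independent input was studied by Daley \cite{Daley} and by Baccelli, Boyer and H\'ebuterne \cite{BBH}, through returns to the empty state. For ergodic input, Moyal obtained coupling under renovation conditions \cite{M10,M17}, and stationary solutions on an extension for lattice-valued service and inter-arrival times \cite{M15,M17}. The preprint \cite[Theorem~5.2]{M08} asserts existence on an extension for all integrable ergodic inputs. Proposition~\ref{counter} is a counterexample, and Theorem~\ref{main}(a) is a correct substitute. With periodic arrivals and a vacation after each service, \cite{B17} proves stability when $\PP(\sigma+V<\tau)>0$.

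Several of our tools are borrowed. The construction by weak limits follows Anantharam and Konstantopoulos \cite{AK}; our addition is the analysis of the limit at the discontinuities. The finiteness argument adapts Doeblin's condition and its treatment by Yosida and Kakutani. Non-anticipative stationary solutions of recursions with dependent noise are studied by Hairer \cite{Hairer}, whose quasi-Markov property plays a role similar to our assumption \textbf{H.3}. Our proof of absolute continuity adapts Avez's comparison of entropy with spectral radius \cite{Avez}. Lemma~\ref{det} is related to the minimality result of Bruin and Troubetzkoy \cite[Proposition~3]{BT} for a family of interval translations.

Section~\ref{model} sets up the recursion and Section~\ref{stab} states the stability results. Section~\ref{indep} treats independent input, and Section~\ref{tails} the tail of the workload. The proofs are collected in the appendix.

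\section{Description of the model}\label{model}

\subsection{Description of the probability space}

Customer $n$ carries the vector
\[
\xi_n=(\tau_n,\sigma_n,D_n,V_n)\in\Xi=(0,\infty)\times[0,\infty)\times[0,\infty]\times[0,\infty),
\]
where $\tau_n$ is the time until the next arrival. The \emph{input} $\xi=(\xi_n)_{n\in\mathbb Z}$ has law $\PP$ on $\Omega=\Xi^{\mathbb Z}$, invariant and ergodic under the shift $\theta$. Its \emph{past} is $(\xi_n)_{n<0}$. We often omit the index $0$, and we keep the symbol $\PP$ on extensions of $\Omega$. Throughout, $\tau$, $\sigma$ and $V$ are integrable. Put
\[
\rho_\infty=\frac{\EE[\sigma\ind_{D=\infty}]}{\EE\tau}.
\]
In particular $\rho_\infty=0$ when deadlines are finite, as they are in \cite{B16}.

\subsection{The workload sequence}

The state seen by customer $n$ is $Z_n=(W_n,b_n)\in E=[0,\infty)\times\{0,1\}$. Here $W_n$ is the workload, and the flag $b_n$ records whether a customer has been admitted since the workload last ran out. With
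\[
I_n=\ind_{W_n\le D_n},\qquad X_n=W_n+\sigma_nI_n-\tau_n,\qquad b_n'=b_n\vee I_n,
\]
the recursion is
\begin{equation}\label{rec}
Z_{n+1}=\begin{cases}(X_n,\,b_n')&\text{if }X_n>0,\\[2pt]
([X_n+V_nb_n']^+,\,0)&\text{if }X_n\le0.\end{cases}
\end{equation}
This is the model of \cite[Section~2.2]{B16}, where $b_n'$ is written $\ind_{N_n>0}$. The \emph{strict version} of \eqref{rec} uses $I_n=\ind_{W_n<D_n}$ and the cases $X_n\ge0$, $X_n<0$. The two versions differ only at a \emph{tie}, that is, when $W_n=D_n$ or $X_n=0$. Unless stated otherwise, we mean \eqref{rec} itself.

Let $J_n=1$ if a vacation starts at step $n$ (the second case applies and $b_n'=1$), and $J_n=0$ otherwise. Step $n$ of \eqref{rec} is a \emph{reset} if $W_{n+1}=0$, in which case $Z_{n+1}$ is the state $o=(0,0)$. At every other step,
\begin{equation}\label{add}
W_{n+1}=W_n+\sigma_nI_n+V_nJ_n-\tau_n .
\end{equation}
There is at most one vacation between two admissions. Hence every trajectory has infinitely many admissions.

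\section{Stability}\label{stab}

\begin{definition}
A \emph{stationary solution} is a stationary process $(\xi_n,Z_n)_{n\in\mathbb Z}$ that satisfies the recursion and whose input has law $\PP$. A process is \emph{non-anticipative} if the conditional law of $(Z_n)_{n\le0}$ given the input depends only on the past. A \emph{regime} is the law of a non-anticipative stationary solution. An initial state $Z_0$ is non-anticipative if its conditional law given the input depends only on the past.
\end{definition}

We bound the workload by means of the non-decreasing map
\[
\psi(x,\xi_0)=\max\{0,\ u(x)-\tau,\ V-(\tau-u(x))^+\},\qquad u(x)=\max\{x,\ (x\wedge D)+\sigma\}.
\]

\begin{lemma}\label{bound}
Every trajectory satisfies $W_{n+1}\le\psi(W_n,\xi_n)$. If $\rho_\infty<1$, there are a finite function $Y\ge0$ of the past and an integrable sequence $c_n=c_0\circ\theta^n$ with $\EE c_0<0$ such that $\psi(Y,\xi_0)\le Y\circ\theta$ and, for every trajectory and $m<n$,
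\[
W_m+c_m+\dots+c_{n-1}\le0\quad\Longrightarrow\quad W_n\le Y\circ\theta^n .
\]
In particular, almost surely $W_n\le Y\circ\theta^n$ for all large $n$.
\end{lemma}

Let $T_k=\tau_0+\dots+\tau_{k-1}$, and let $\mathcal G_k$ be generated by all input variables other than $\tau_0,\dots,\tau_{k-1}$. Write $\Gamma_k$ for the conditional law of $T_k$ given $\mathcal G_k$. We use three assumptions, each stronger than the one before.

\begin{description}
\item[H.1] For some $k$, with positive probability $\Gamma_k$ is not purely atomic.
\item[H.2] For some $k$, with positive probability $\Gamma_k$ is not singular with respect to Lebesgue measure.
\item[H.3] There are an event $\Lambda_0$ with $\PP(\Lambda_0)>0$ and a law $\kappa$ on $\Xi$ with the following properties. Under $\kappa$ the four coordinates are independent and integrable, and $\tau$ is spread out (some convolution power of its law is not singular). For every $n$, drawing $\xi$ from $\PP(\cdot\mid\Lambda_0)$ and inserting $n$ independent vectors of law $\kappa$ between $\xi_{-1}$ and $\xi_0$ gives a law that is absolutely continuous with respect to $\PP$.
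\end{description}

\begin{remark}
Suppose the arrivals form a renewal process independent of the marks, which may have any dependence among themselves. Then \textbf{H.1} says that $\tau$ is not purely atomic, and \textbf{H.2} that it is spread out. Any ergodic input satisfies \textbf{H.2} once arbitrarily small i.i.d.\ noise with a density is added to the $\tau_n$.

Assumption \textbf{H.3} holds for i.i.d.\ vectors if some such $\kappa$ is absolutely continuous with respect to their law. It also holds for input modulated by a countable Markov chain $(M_n)$, if some state $a$ has a self-loop and an emission law with this property. Indeed, take $\Lambda_0=\{\PP(M_0=a\mid\xi)>0\}$ and compare with $\PP(\cdot\mid M_0=\dots=M_n=a)$.
\end{remark}

\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] If $\rho_\infty<1$, then \eqref{rec} or its strict version has a regime.
\item[(b)] Assume \textbf{H.1}. If $\rho_\infty<1$, then \eqref{rec} has a regime. If $\rho_\infty\ge1$, it has no stationary solution.
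\item[(c)] Assume \textbf{H.2} and $\rho_\infty<1$. Then there are finitely many ergodic regimes, and every regime is a mixture of them. For every non-anticipative initial state, the averages
\[
\frac1N\sum_{n=0}^{N-1}\PP\big((\xi_{n+i},Z_{n+i})_{i\ge0}\in\cdot\,\big)
\]
converge in total variation to the law of $(\xi_i,Z_i)_{i\ge0}$ under some regime. The proportion of lost customers converges almost surely to the loss probability of one of the ergodic regimes.
\item[(d)] Assume \textbf{H.3} and $\rho_\infty<1$. Then (c) applies and there is exactly one regime.
\end{enumerate}
\end{theorem}

The theorem covers systems that never empty, for instance those with $\tau\le1$, $\sigma\ge2$ and $2\le D<\infty$. The alternative in (a) cannot be removed.

\begin{proposition}\label{counter}
There is a bounded stationary ergodic input with $V=0$ for which \eqref{rec} has no stationary solution on any probability space.
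\end{proposition}

\begin{remark}
Let $r\ge2$, $V=0$, $\sigma=r-\frac12$, and let the $\tau_n$ be i.i.d.\ uniform on $[1,1+\frac1{4r}]$. If all deadlines are below $\frac14$, then after a visit to $o$ exactly every $r$th customer is served, and only these customers find the system empty.

Let $D_n$ run periodically through $r$ distinct values, with an independent uniform phase. Then \textbf{H.2} holds, and there are at least $r$ ergodic regimes, distinguished by the deadline of the served customers. So uniqueness can fail in (c).

If instead $D=0$, then \textbf{H.3} holds. From $o$ we have $W_n=0$ exactly when $r$ divides $n$, so the averaging is needed. Moreover no stationary solution is a function of the input, since $\{W_0=0\}$ would be a $\theta^r$-invariant event of probability $1/r$ for an i.i.d.\ sequence.
\end{remark}

A solution on $\Omega$ itself thus requires a further condition.

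\begin{theorem}\label{coupling}
Let $\rho_\infty<1$, and define $Y_0=Y$ and $Y_{n+1}=\psi(Y_n,\xi_n)$. Assume that $\PP(Y_m=0)>0$ for some $m\ge1$. Then there is a function $Z^*$ of the past such that $(Z^*\circ\theta^n)$ is the only stationary solution. Every trajectory coincides with it from some time on. If $Z_0$ is defined on $\Omega$ and $W_0\circ\theta^{-n}=o(n)$ almost surely, for instance if $W_0$ is integrable, the coupling is strong: $Z_n\circ\theta^{-n}=Z^*$ for all large $n$.

The assumption on $(Y_n)$ holds under \eqref{old}. It also holds if the $\xi_n$ are i.i.d.\ and $\PP(\sigma+V<\tau)>0$.
\end{theorem}

\section{Independent and identically distributed case}\label{indep}

In this section and the next, $(\tau_n)$, $(\sigma_n)$, $(D_n)$ and $(V_n)$ are mutually independent i.i.d.\ sequences. Then $(Z_n)$ is a Markov chain, and regimes correspond to its invariant laws.

Returns to $o$ will be replaced by a property of the queue with constant input. Fix $t>0$ and finite $d,v\ge0$. Suppose that customer $0$ is admitted and $X_0=y$. Let $\chi(y)\in[0,d]$ be the waiting time of the next admitted customer when all later inter-arrival times equal $t$, all later deadlines equal $d$, and all vacations equal $v$. We call the points of
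\[
\mathcal C=\{0,\,d,\,-v,\,d-v\}+\{0,t,2t,\dots\}
\]
the \emph{cuts}. Whenever $\chi(y)>0$, we have $\chi(y)=y+jv-lt$, where $j\in\{0,1\}$ counts vacations and $l\ge0$ counts lost customers. On each component of $\mathbb R\setminus\mathcal C$, the map $\chi$ is either zero or a translation with positive values.

\begin{lemma}\label{det}
If $z\notin\mathbb Qt+\mathbb Qv$, any two orbits of the map $g(x)=\chi(x+z)$ on $[0,d]$ have a common limit point.
\end{lemma}

\begin{theorem}\label{iid}
Assume that $\rho_\infty<1$, that $\PP(D<\infty)>0$, and that
\begin{equation}\label{cramer}
\limsup_{|s|\to\infty}\big|\EE e^{is(\sigma-\tau)}\big|<1 .
\end{equation}
Then $(Z_n)$ has exactly one invariant law, and $N^{-1}\sum_{n<N}\PP(Z_n\in\cdot)$ converges weakly to it from every initial state. Under this law, $W_0$ has either an atom at $0$ or a density.
\end{theorem}

\begin{remark}
Condition \eqref{cramer} holds if $\tau$ or $\sigma$ is spread out. It also covers chains that are not Harris recurrent. Take $\sigma=D=3$, $V=0$, and let $\tau-1$ have the Cantor distribution, which satisfies Cram\'er's condition and has singular convolution powers. There are no resets, so the stationary workload has a density. From a fixed initial state, however, every $W_n$ has a singular law by \eqref{add}. Thus \textbf{H.1} does not suffice for the convergence in Theorem~\ref{main}(c).
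\end{remark}

\begin{remark}
We do not classify the inputs that violate \eqref{cramer}; even constant inputs are delicate. For $V=1$, $D=\tau=\alpha$ and $\sigma=\alpha-\beta$ with $0<\beta<\alpha<1$, the recursion for $1-W_n\in[0,1)$ is exactly the interval translation $T_{\alpha,\beta}$ of \cite{BT}. For some parameters this map has a Cantor attractor and more than one invariant law \cite[Theorem~11]{BT}.
\end{remark}

\section{Tail behaviour of the waiting time distribution}\label{tails}

Assume that $D<\infty$ almost surely and $\EE\sigma>0$, and consider any regime. Let $F$ be the law of $W_0$, and put
\[
p=\PP(I_0=1)>0,\qquad q=\PP(J_0=1),\qquad \rho_1=\frac{\EE\sigma}{\EE\tau},\qquad
\bar B^r(x)=\frac{\EE(\sigma-x)^+}{\EE\sigma}\quad(x\ge0).
\]
A bar denotes the tail of a law. A law $G$ on $[0,\infty)$ with unbounded support is \emph{subexponential} if $\overline{G*G}(x)\sim2\bar G(x)$ as $x\to\infty$.

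\begin{theorem}\label{tail}
\begin{enumerate}
\item[(a)] If $B^r$ is subexponential and $\EE(V-x)^+/\EE(\sigma-x)^+\to c\in[0,\infty)$, then $\bar F(x)\sim\rho_1(p+cq)\bar B^r(x)$.
\item[(b)] If $F$ is subexponential and $\EE(V-x)^+=o(\bar F(x))$, then $\bar F(x)\sim\rho_1p\,\bar B^r(x)$.
\end{enumerate}
\end{theorem}

Theorem~6.1 of \cite{B16} treats Poisson arrivals, exponential deadlines and $c=0$, and assumes an a priori bound on $\bar F$. For deadlines of rate $\gamma$ we have $p=\EE e^{-\gamma W_0}$, which agrees with the constant found there.

\appendix
\section{Proofs}

We use the ergodic lemma \cite[Lemma~2.2.1]{BB}: if $(U_n)$ is stationary and $U_1-U_0$ is integrable, then $\EE(U_1-U_0)=0$.

\subsection{Proof of Lemma~\ref{bound}}

We have $X_0\le u(W_0)-\tau$. If $X_0\le0$, then also $X_0\le-(\tau-u(W_0))^+$. This proves the first assertion.

By dominated convergence we can fix $K>0$ such that
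\[
c_n=\sigma_n\ind_{\sigma_n\vee D_n>K}+(V_n+\tau_n)\ind_{V_n>K}-\tau_n
\]
has negative mean. Since $u(x)\le(x\vee2K)+\sigma\ind_{\sigma\vee D>K}$ and $V\le K\vee c_0$,
\begin{equation}\label{lind}
[\psi(x,\xi_0)-2K]^+\le\big[(x-2K)^++c_0\big]^+ .
\end{equation}
Loynes's variable $L=\sup_{j\ge0}\sum_{i=1}^jc_{-i}$ is finite, and $L\circ\theta=[L+c_0]^+$. Put $Y=2K+L$. Then \eqref{lind} gives $\psi(Y,\xi_0)\le Y\circ\theta$, and its iteration gives
\[
(W_n-2K)^+\le\max\{W_m+c_m+\dots+c_{n-1},\ L\circ\theta^n\}.
\]
The remaining assertions follow. \qed

\subsection{Proof of Theorem~\ref{main}}

We begin with two observations.

(O1) If $Z_0$ is non-anticipative, it is conditionally independent of the input given $\mathcal G_k$. So $\Gamma_k$ is also the conditional law of $T_k$ given $\mathcal G_k$ and $Z_0$. The same holds at any later time $j$, since $Z_j$ is non-anticipative for the shifted input.

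(O2) Condition a stationary non-anticipative process on a shift-invariant event $B$ of positive probability. The input keeps its law, because $\PP(B\mid\xi)$ is invariant and hence constant. The process stays stationary. It also stays non-anticipative, because $B$ agrees almost surely with an event determined by $(\xi_n,Z_n)_{n<0}$.

\paragraph{Part (a).}
Start \eqref{rec} from a non-anticipative state. Give step $n$ the \emph{label}
\[
(b_n,I_n,O_n,R_n)\in\{0,1\}^4,\qquad O_n=\ind_{X_n\le0},\quad R_n=\ind_{W_{n+1}=0},
\]
and extend workloads and labels by constants to negative times. Let $Q_N$ be the average of the laws of the first $N$ shifts of the sequence of inputs, workloads and labels. By Lemma~\ref{bound}, $(Q_N)$ is tight. Let $Q$ be any weak limit point. It is stationary and has input law $\PP$.

Under $Q$, define $X_n=W_n+\sigma_nI_n-\tau_n$ and $J_n=O_n(b_n\vee I_n)$ from the coordinates. The following conditions are closed, so they hold $Q$-almost surely:
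\begin{equation}\label{closed}
\begin{gathered}
W_{n+1}=(1-R_n)(X_n+V_nJ_n),\\
W_n\le D_n\text{ if }I_n=1,\qquad W_n\ge D_n\text{ if }I_n=0,\\
X_n\le0\text{ if }O_n=1,\qquad X_n\ge0\text{ if }O_n=0 .
\end{gathered}
\end{equation}

All $Q_N$ have the same input law. Approximation in $L^1(\PP)$ therefore shows that $Q_N(hf)\to Q(hf)$ along the subsequence, for every bounded measurable function $h$ of the input and every bounded continuous function $f$ of the other coordinates. This has two consequences.

First, if $f$ depends only on $(Z_n)_{n\le0}$, then $Q_N(hf)$ is unchanged when $h$ is replaced by its conditional expectation given the past. The same holds for $Q$, which is therefore non-anticipative.

Second, call a word of labels on $[m,n]$ \emph{feasible} for a given input if some trajectory of \eqref{rec} started at time $m$ produces it. For a fixed word this is a Borel condition on the input, namely the solvability of finitely many linear inequalities. Taking for $h$ the indicator of its failure and for $f$ the indicator of the word, we see that $Q$-almost surely all finite words of labels are feasible.

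Suppose $R_m=1$. A trajectory that produces the same labels on $[m,n]$ has workload $0$ at time $m+1$, and by \eqref{closed} it coincides with $(Z_i)$ on $[m+1,n]$. So $(Z_i)$ solves \eqref{rec} after time $m$. By Poincar\'e recurrence, almost surely either there are arbitrarily early such $m$, and then $(Z_i)$ solves \eqref{rec} on $\mathbb Z$, or $R_m=0$ for all $m$.

In the second case, let $(W_i')$ be a trajectory that produces the same labels on $[-n,n]$. The difference $\varepsilon=W_i'-W_i$ is constant there.
\begin{itemize}
\item If $\varepsilon\le0$, each inequality $W_i'>D_i$ or $X_i'>0$ passes to $W_i$ or $X_i$. With \eqref{closed}, this shows that $(Z_i)$ solves \eqref{rec} on the window.
\item If $\varepsilon>0$, each inequality $W_i'\le D_i$ or $X_i'\le0$ becomes strict for $W_i$ or $X_i$. With \eqref{closed}, this shows that $(Z_i)$ solves the strict version on the window.
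\end{itemize}
One alternative occurs for infinitely many $n$. Thus $(Z_i)$ almost surely solves one of the two versions on all of $\mathbb Z$. One of these two invariant events has positive probability, and (O2) gives a regime.

\paragraph{Part (b), existence.}
We show that every limit point $Q$ is a regime of \eqref{rec}. By \textbf{H.1}, the event $\Lambda=\{\Gamma_k(\{T_k\})=0\}$ has positive probability. So almost surely $\theta^j\xi\in\Lambda$ for some $j\le-k$. Fix $j$, and fix a word of labels on $[j,0]$ in which all $R_i$ vanish. By \eqref{closed}, each of the equalities $W_0=D_0$ and $X_0=0$ then expresses $T_k\circ\theta^j$ as a function of $W_j$ and the input variables other than $\tau_j,\dots,\tau_{j+k-1}$. By (O1), this has probability zero on $\{\theta^j\xi\in\Lambda\}$. Hence, on the event that all $R_i$ vanish, there are almost surely no ties, and the two versions agree.

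\paragraph{Part (b), necessity.}
Consider a stationary solution. Passing to an ergodic component, we may assume that it is ergodic. Put $a_n=\sigma_n\ind_{D_n=\infty}-\tau_n$. Then
\[
a_0\le W_1-W_0\le\sigma_0+V_0 .
\]
The ergodic lemma gives $\rho_\infty\le1$. If $\rho_\infty=1$, it gives $W_{n+1}=W_n+a_n$ almost surely. In that case, by Birkhoff's theorem and strict monotonicity, $W_k$ is the unique real $w$ for which
\[
\frac1N\sum_{n=1}^N\arctan(w+a_k+\dots+a_{k+n-1})\longrightarrow\EE\arctan W_0 .
\]
So $W_k$ is a function of $(a_n)_{n\ge k}$. In the same way, $W_0$ is a function of $(a_n)_{n<0}$. Then $T_k=W_0-W_k+\sum_{i=0}^{k-1}\sigma_i\ind_{D_i=\infty}$ is $\mathcal G_k$-measurable, contrary to \textbf{H.1}.

\paragraph{Part (c).}
Take the Lebesgue decomposition of the joint law of the $\mathcal G_k$-variables and $T_k$, with respect to the product of the first marginal and Lebesgue measure. By \textbf{H.2} we obtain an event $\Lambda$ with $\PP(\Lambda)>0$ and a constant $M$ such that
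\[
\PP(\Lambda,\ T_k\in dt\mid\mathcal G_k)\le M\,dt .
\]
Let $S_n=(Z_n,\xi_n,\xi_{n+1},\dots)$ have law $\nu_n$. The recursion defines a measurable map $\Theta$ with $S_{n+1}=\Theta S_n$. For $K>0$, let $m_K$ be the product of the finite measure $\delta_o+\mathrm{Leb}|_{[0,K]\times\{0,1\}}$ and the law of $(\xi_n)_{n\ge0}$. For every measurable $B$,
\begin{gather*}
\PP(Z_i=o,\ S_i\in B)\le m_K(B),\\
\PP\big(\theta^j\xi\in\Lambda,\ \text{no reset in steps }j,\dots,j+k-1,\ W_{j+k}\le K,\ S_{j+k}\in B\big)\le4^kM\,m_K(B).
\end{gather*}
The first bound is immediate. For the second, fix one of the $4^k$ values of $(I_i,J_i)_{j\le i<j+k}$. By \eqref{add}, $W_{j+k}=w-T_k\circ\theta^j$, where $w$ is determined by $Z_j$ and the input variables other than $\tau_j,\dots,\tau_{j+k-1}$. Condition on these and use (O1).

Given $\varepsilon>0$, choose $\ell$ so that $\theta^j\xi\in\Lambda$ for some $j\in[n-\ell,n-k]$ with probability greater than $1-\varepsilon/2$. Then choose $K$ with $(\ell+1)\PP(Y>K)<\varepsilon/2$. Lemma~\ref{bound} and the two bounds show that, for all large $n$ and all $B$,
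\begin{equation}\label{dom}
\nu_n(B)\le\varepsilon+m^\varepsilon(B),\qquad m^\varepsilon=(1+4^kM)\sum_{i=0}^{\ell}m_K\circ\Theta^{-i}.
\end{equation}
The finite measure $m^\varepsilon$ does not depend on the initial state.

Under distinct ergodic regimes, $S_0$ is carried by disjoint sets. By \eqref{dom}, each such set has $m^{1/2}$-measure at least $1/2$, so there are finitely many ergodic regimes. By (O2), the same bound limits the number of disjoint invariant events of positive probability in any regime. Hence every regime is a finite mixture of ergodic regimes.

By \eqref{dom}, the $\nu_n$ and their averages are uniformly countably additive. A bounded, uniformly countably additive family is relatively weakly sequentially compact in the Banach space of finite signed measures \cite[IV.9.1]{DS}. The mean ergodic theorem \cite[Theorem~2.1.1]{Krengel} states that the Ces\`aro averages of an orbit of a linear contraction converge in norm if they have a weak cluster point. Applied to $\nu\mapsto\nu\circ\Theta^{-1}$, it gives convergence in total variation. The limit comes from a regime, because every weak limit point in part (b) is one.

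Finally, consider the set of values of $S_0$ for which the proportion of lost customers tends to the loss probability of an ergodic regime. It is $\Theta$-invariant and has full measure under the limit, hence under $\nu_0$.

\paragraph{Part (d).}
We use Theorem~\ref{iid}, whose proof does not depend on this part. Number the inserted customers $0,\dots,n-1$.

If \textbf{H.2} failed, then for every $k$ the variable $T_k$ would lie almost surely in a Lebesgue-null set determined by $\mathcal G_k$. This would remain true after inserting $k$ customers. But then $T_k$ is independent of $\mathcal G_k$ and, for large $k$, not singular. So \textbf{H.2} holds.

Suppose there are two ergodic regimes. Under them, $S_0$ is carried by disjoint sets $B_1,B_2$ with $\Theta^{-1}B_i=B_i$. Write $\xi=(\xi^-,\xi^+)$ for the past and the rest of the input, and let $\mu^i_{\xi^-}$ be the conditional law of $Z_0$ in regime $i$. For almost every input, $\mu^i_{\xi^-}$ is carried by the section $B_i(\xi^+)\subset E$. By \textbf{H.3}, this statement also holds almost surely for the input with $n$ customers inserted.

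Let $\Pi$ be the transition kernel of \eqref{rec} under i.i.d.\ input of law $\kappa$. The invariance of $B_i$ now shows that, for almost every $\xi\in\Lambda_0$ and all $n$, the law $\mu^i_{\xi^-}\Pi^n$ is carried by $B_i(\xi^+)$. The two sections are disjoint. However, by part (c) and Theorem~\ref{iid} for this i.i.d.\ input, the Ces\`aro averages of the two sequences converge in total variation to the same law. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{counter}}

Form the input from independent blocks of two customers,
\[
(\tau,\sigma,D,V)=(a/2,\ 2,\ 1,\ 0)\quad\text{followed by}\quad(a/2,\ a,\ 1+a/2,\ 0),
\]
where $a$ is uniform on $(0,1)$. Choose the parity of the blocks uniformly. This input is stationary and ergodic, and a block starts at $n$ exactly when $D_n=1$. A block transforms the workload $x$ into
\[
x+2-a\ \text{ if }x\le1,\qquad x\ \text{ if }1<x\le1+a,\qquad x-a\ \text{ if }x>1+a .
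\]
After one block, the workloads at block starts therefore exceed $1$ and are non-increasing. Their limit is $1$. Otherwise it would exceed $1+2\delta$ for some rational $\delta\in(0,\frac12)$, and each of the infinitely many blocks with $a\in(\delta,2\delta)$ would lower the workload by at least $\delta$.

A stationary solution would thus satisfy $\PP(D_0=1,\ W_0\notin(1,1+\varepsilon))=0$ for every $\varepsilon>0$. This contradicts $\PP(D_0=1)=\frac12$. \qed

\subsection{Proof of Theorem~\ref{coupling}}

Call $j$ \emph{good} if $Y_m\circ\theta^j=0$. By ergodicity, good times are unbounded in both directions. By monotonicity of $\psi$, a trajectory with $W_j\le Y\circ\theta^j$ at a good time $j$ has $Z_{j+m}=o$.

Fix a good $j\le-m$. By Lemma~\ref{bound}, a trajectory started at time $-n$ with workload $o(n)$ has $W_j\le Y\circ\theta^j$ for all large $n$. Its state at time $0$ is then independent of $n$ and of the starting point. This value $Z^*$ is a function of the past, and $(Z^*\circ\theta^n)$ solves \eqref{rec}. This proves existence and strong coupling.

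By Lemma~\ref{bound} again, any two trajectories are both at $o$ at time $j+m$ for all large good $j$. For a stationary solution it follows that $\PP(Z_0\ne Z^*)=\PP(Z_n\ne Z^*\circ\theta^n)\to0$, which is uniqueness.

For the last two assertions, note that $\psi(x,\xi_0)\le[u(x)+V-\tau]^+$. Let $G$ be the supremum in \eqref{old}. Since $u(x)\le x\vee(\sigma+D)$, induction gives
\[
Y_n\le\max\Big\{0,\ G\circ\theta^n,\ Y+\sum_{i=0}^{n-1}(V_i-\tau_i)\Big\}.
\]
Under \eqref{old}, the right side vanishes infinitely often. In the i.i.d.\ case, use $u(x)\le x+\sigma$, and choose $\varepsilon>0$ with $\PP(\sigma+V\le\tau-\varepsilon)>0$. Since $Y$ depends only on the past, for large $m$ there is positive probability that $Y\le m\varepsilon$ and $\sigma_i+V_i\le\tau_i-\varepsilon$ for $0\le i<m$. Then $Y_m=0$. \qed

\subsection{Proof of Lemma~\ref{det}}

We first show that, for $x<x'$ and $\delta=x'-x$,
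\begin{equation}\label{tri}
g(x')-g(x)=\delta,\qquad\text{or}\qquad g(x')\le\delta,\qquad\text{or}\qquad g(x)>d-\delta .
\end{equation}
Run the two queues together. They keep the same flag and the difference $\delta\le d$ until one of the following happens.
\begin{itemize}
\item Both admit a customer. This gives the first alternative.
\item We have $X\le0<X'$, or the lower queue resets. The next upper workload is then at most $\delta$, so that customer is admitted. This gives the second alternative.
\item We have $W\le d<W'$. This gives the third alternative.
\end{itemize}
If $g(x)>0$, then $g(x)-x$ belongs to a fixed finite set $\Delta\subset z+\mathbb Zt+\mathbb Zv$. By the assumption on $z$, no non-empty sum of elements of $\Delta$ is zero.

Suppose two orbits have no common limit point. After deleting initial segments, we obtain forward-invariant sets $G_1,G_2$ with disjoint closures $K_1,K_2$.

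Each $K_i$ contains $0$ or $d$. Otherwise the orbit $(x_n)$ stays in some $[\varepsilon,d-\varepsilon]$ with $\varepsilon>0$, and its points are distinct. Choose $m<n$ with $0<|x_n-x_m|<\varepsilon$. By \eqref{tri}, $x_{n+j}-x_{m+j}$ is a non-zero constant for $j\ge0$, so the orbit is unbounded, which is impossible. We may therefore assume that $0\in K_1$ and $d\in K_2$.

Let $\delta_0>0$ be the minimum of $x'-x$ over $x\in K_1$ and $x'\in K_2$ with $x<x'$. Call a pair \emph{minimal} if it attains $\delta_0$. Minimal pairs bound disjoint open intervals of length $\delta_0$, so there are finitely many. Approximate a minimal pair $(x,x')$ by pairs $(x_j,x_j')\in G_1\times G_2$ that all satisfy the same alternative in \eqref{tri}.

In the first two alternatives, $g(x_j')\in K_2$ is positive. Along a subsequence, $g(x_j')=x_j'+\gamma$ for a fixed $\gamma\in\Delta$, and so $x'+\gamma\in K_2$. In the first alternative we also get $x+\gamma\in K_1$. In the second, $x'+\gamma\le\delta_0$. Comparison with $0\in K_1$ forces equality, so $x+\gamma=0\in K_1$.

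In the third alternative, $g(x_j)>0$. As before, $x+\gamma\in K_1$ for some $\gamma\in\Delta$, and now $x+\gamma\ge d-\delta_0$. Comparison with $d\in K_2$ forces $x'+\gamma=d$.

In every case, $(x+\gamma,x'+\gamma)$ is minimal. Iterating within a finite set produces a cycle, and hence a vanishing sum of elements of $\Delta$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{iid}}

The values $\hat X_0,\hat X_1,\dots$ of $X_n$ at successive admissions form a Markov chain. An ergodic regime induces an ergodic invariant law $\pi$ of this chain, namely the law of $X_0$ given $I_0=1$. This law determines the regime through time averages. So distinct ergodic regimes induce mutually singular laws. Call a regime, and its law $\pi$, \emph{idle} if $\PP(W_0=0)>0$.

\paragraph{Step 1: absolute continuity and existence.}
Consider an ergodic regime, of either version, in which \eqref{add} holds at every step. This includes the non-idle ergodic regimes of \eqref{rec}. We claim that $\pi$ has a density.

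Admission of customer $n$ does not depend on $(\sigma_n,\tau_n)$, and $J_n$ does not depend on $V_n$. We can therefore build the stationary chain by reading its increments from three i.i.d.\ lists, independent of each other and of $\hat X_0$. These contain copies $\zeta_i$ of $\sigma-\tau$ for admitted customers, copies $V_i'$ of $V$ for vacations, and copies $\tau_i'$ of $\tau$ for lost customers. Fix $n$ and put
\[
\Delta_{j,l}=\sum_{i=1}^n\zeta_i+\sum_{i=1}^jV_i'-\sum_{i=1}^l\tau_i'.
\]
Then $\hat X_n=\hat X_0+\Delta_{N_V,N_L}$, where $N_V\le n$ counts vacations and $N_L$ counts losses. Kac's formula gives $\EE N_L\le n/p$, with $p=\PP(I_0=1)>0$.

Suppose that $\pi$ is singular. Let $\mathcal N$ be an independent standard normal variable, and put $\tilde X_i=\hat X_i+\varepsilon\mathcal N$ modulo $1$. These variables have a common continuous positive density $f_\varepsilon$ on the circle. By singularity, $f_\varepsilon\to0$ almost everywhere as $\varepsilon\to0$. As $\sqrt{f_\varepsilon}$ is bounded in $L^2$, it follows that $\int\sqrt{f_\varepsilon}\to0$.

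By \eqref{cramer}, the non-constant Fourier coefficients of $\zeta_1$ modulo $1$ are bounded in modulus by some $r\in(0,1)$. Parseval's identity gives
\[
\EE\Big[\sqrt{f_\varepsilon(\tilde X_n)/f_\varepsilon(\tilde X_0)}\,;\ N_V=j,\ N_L=l\Big]
\le\EE\int\sqrt{f_\varepsilon(x)f_\varepsilon(x+\Delta_{j,l})}\,dx
\le r^n+\Big(\int\sqrt{f_\varepsilon}\Big)^2 .
\]
Multiply by $w(j,l)=1/((n+1)(l+1)(l+2))$ and sum over $0\le j\le n$ and $l\ge0$; these weights add up to one. Then take logarithms and use Jensen's inequality. Since $\EE\log f_\varepsilon(\tilde X_n)=\EE\log f_\varepsilon(\tilde X_0)$, letting $\varepsilon\to0$ yields
\[
-\log(n+1)-2\log(2+n/p)\le\EE\log w(N_V,N_L)\le n\log r .
\]
This is false for large $n$, so $\pi$ is not singular. By the representation with $n=1$, one step of the chain sends the absolutely continuous part of $\pi$ to an absolutely continuous measure. That part is therefore invariant, and by ergodicity it equals $\pi$.

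It follows from \eqref{add} that $W_0$ has a density as well. Since $W_0$ is independent of $\xi_0$, there are almost surely no ties.

Now let $Q$ be a limit point as in the proof of Theorem~\ref{main}(a). If \eqref{rec} failed with positive $Q$-probability, conditioning on its failure would give a regime of the strict version satisfying \eqref{add}. Its ergodic components have no ties, so they solve \eqref{rec}, a contradiction. Thus every limit point is a regime. This gives existence, and weak convergence will follow from uniqueness.

\paragraph{Step 2: possible moves.}
Fix $t>0$, $d<\infty$ and $v$ in the supports of $\tau$, $D$ and $V$. Let $\Sigma$ be the support of $\sigma-\tau$. For each $s\in\Sigma$ we have two properties.
\begin{enumerate}
\item[(M1)] If $y\in\supp\pi\setminus\mathcal C$, then $\chi(y)+s\in\supp\pi$.
\item[(M2)] Let $\pi$ be non-idle, and let $A$ be the set where its density is positive. Then $\chi(y)>0$ and $\chi(y)+s\in A$ for almost every $y\in A$.
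\end{enumerate}
To see this, let $H$ be a compact interval without cuts. With positive probability, the finitely many variables used in one step from $H$ are as close as we like to $t,d,v,s$. All points of $H$ then undergo the losses, vacation and reset prescribed by $\chi$. This proves (M1).

For non-idle $\pi$, it also shows that $\pi(H)=0$ if $\chi$ vanishes on $H$. Otherwise $\chi(y)+s=y+c$ on $H$ for some constant $c$. By Fubini's theorem, $(A\cap H)+c'\subset A$ up to a null set, for values $c'$ arbitrarily close to $c$. Continuity of translation in $L^1$ gives (M2).

\paragraph{Step 3: two reference orbits.}
Suppose there are two ergodic regimes, with laws $\pi_1\perp\pi_2$. Two idle ergodic regimes coincide, because both describe the time averages of the chain started at $o$. So we may assume that $\pi_2$ is not idle. For each non-idle $\pi_i$, choose $y_0^i\in\supp\pi_i\setminus\mathcal C$.

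By \eqref{cramer}, $\sigma-\tau$ is not purely atomic, so $\Sigma$ is uncountable. Let $\mathcal V$ be the rational span of $t,d,v$. Choose $z_1\in\Sigma\setminus\mathcal V$ such that every interval $(z_1,z_1+\varepsilon)$ contains uncountably many points of $\Sigma$. There are arbitrarily small $\eta>0$ such that $z_1+2\eta\in\Sigma$ and such that $z=z_1+\eta$ lies outside the rational span of $t,d,v$ and the chosen starting points. For such an $\eta$, choose $\eta'\in(-\eta,\eta)$ with $z+\eta'\in\Sigma$ and $\eta'/\eta$ irrational. If $\pi_1$ is idle, put $y_0^1=z$; in that case $y_0^1-\eta\in\Sigma\subset\supp\pi_1$.

Define the reference orbits by $y_{n+1}^i=\chi(y_n^i)+z$. They avoid $\mathcal C$. By Lemma~\ref{det}, they have a common limit point $y^*$.

Call a time $m$ \emph{critical} for an orbit $(y_m)$ if $y_m$ is within distance $2\eta$ of a cut. For $\eta\le1$ the orbits stay in a fixed bounded interval, where only finitely many cuts and translations matter. We fix $\eta$ so small that:
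\begin{itemize}
\item time $0$ is not critical;
\item distinct relevant cuts are more than $4\eta$ apart;
\item two critical times with no zero of $\chi$ from the first up to the step before the second differ by at least $4$.
\end{itemize}
The last property holds for small $\eta$, since otherwise one of $z_1,2z_1,3z_1$ would be within $7\eta$ of a fixed finite subset of $\mathcal V$.

\paragraph{Step 4: following a reference orbit.}
The number $z$ need not belong to $\Sigma$, but $z-\eta$, $z+\eta$ and $z+\eta'$ do. Let $y_0,\dots,y_n$ be an initial segment of a reference orbit with $\chi(y_m)>0$ for $m<n$. For an integer $0\le j\le n/6$, let $\mathcal R_{n,j}$ be the rotation of $[-\eta,\eta)$ by $n\eta+j(\eta'-\eta)$ modulo $2\eta$.

We claim that, for each $u\in[-\eta,\eta)$, the point $y_0+u$ can be carried to $y_n+\mathcal R_{n,j}u$ by $n$ moves $y\mapsto\chi(y)+s$, with $s\in\{z\pm\eta,\,z+\eta'\}$, none of which is applied at a cut.

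Any six consecutive times in the segment contain three consecutive non-critical times. In each of $j$ disjoint blocks of six times in $[0,n-1]$, mark the middle time of such a triple. Define $h_m=\eta'$ at marked times. At critical times $m<n$, define $h_m=\pm\eta$, with the sign pointing from the nearby cut towards $y_m$. Put $h_m=0$ at all other times. Then $h_0=h_n=0$ and $|h_m-h_{m-1}|\le\eta$.

Starting from $u_0=u$, choose $u_m\in[h_m-\eta,h_m+\eta)$ as follows. At a marked time, take $u_m=u_{m-1}+\eta'$. At any other time, $u_{m-1}\in[h_m-2\eta,h_m+2\eta)$, so one of $u_{m-1}\pm\eta$ lies in the required interval; take that one. For $m<n$, no cut lies on the closed segment from $y_m$ to $y_m+u_m$. Hence
\[
y_{m+1}+u_{m+1}=\chi(y_m+u_m)+z+(u_{m+1}-u_m).
\]
Finally $u_n=\mathcal R_{n,j}u$, which proves the claim.

There is a useful variant for $j=0$: if $n$ is critical, define $h_n$ as at the other critical times. The endpoint then always lies in the same component of $\mathbb R\setminus\mathcal C$ as $y_n$.

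\paragraph{Step 5: conclusion.}
Let $\pi_i$ be non-idle, with set $A_i$ as in (M2). The set $H=\{u\in[-\eta,\eta):y_0^i+u\in A_i\}$ has positive measure. If $n$ were the first time with $\chi(y_n^i)=0$, the variant of Step~4 and (M2) would give a subset of $A_i$ of positive measure on which $\chi=0$. This contradicts (M2). So $\chi(y_n^i)>0$ for all $n$.

By Step~4 and (M2), $A_i$ contains $y_n^i+\bigcup_{j\le n/6}\mathcal R_{n,j}H$ up to a null set. Irrational rotations are ergodic, so the measure of this union tends to $2\eta$. Letting $y_n^i\to y^*$ along a subsequence, we find that $A_i$ contains almost every point of
\[
U=(y^*-\eta,\ y^*+\eta).
\]
If both laws are non-idle, this contradicts $\pi_1\perp\pi_2$.

It remains to treat idle $\pi_1$. If $\chi(y_n^1)=0$ for some $n$, the first reference orbit is periodic and contains $y^*$. Since it avoids the cuts, every orbit that comes close enough to $y^*$ also reaches a zero of $\chi$. The second reference orbit does not, so $\chi(y_n^1)>0$ for all $n$.

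By Step~4 and (M1), $\supp\pi_1$ contains the points $y_n^1+\mathcal R_{n,j}(-\eta)$ for $j\le n/6$. Their offsets from $y_n^1$ become dense in $[-\eta,\eta)$, so $\pi_1(U)>0$. As the regime is ergodic and idle, there is $y\in U$ from which a reset occurs with positive probability.

For a fixed input, all decisions up to and including the first reset are unchanged by a small enough decrease of $y$, because each has the form $\le$ or $>$. So, for some $\varepsilon>0$, a reset has positive probability from every point of $(y-\varepsilon,y]$. This interval has positive $\pi_2$-measure, although $\pi_2$ is not idle. This contradiction proves uniqueness. \qed

\subsection{Proof of Theorem~\ref{tail}}

We use two facts about a subexponential law $G$ \cite[Chapter~3]{FKZ}. Its tail is long, meaning that $\bar G(x+y)\sim\bar G(x)$ for each $y$. Also, $\overline{G*G'}\sim\bar G$ for every law $G'$ on $[0,\infty)$ with $\bar G'=o(\bar G)$.

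Put $U=W+\sigma I$. Let $\sigma^r$ have law $B^r$ and be independent of everything else. For $x>0$,
\[
(W_1-x)^+=(U-\tau-x)^++J\,(X+V-x)^+ .
\]
The ergodic lemma for $(W_n-x)^+$ gives
\begin{equation}\label{balance}
\Phi(x):=\EE\big[\tau\wedge(U-x)^+\big]=\EE\sigma\;\Psi(x)+\EE\big[J\,(X+V-x)^+\big],
\end{equation}
where $\Psi(x)=\PP(I=1,\ W+\sigma^r>x)$. The last term is at most $\EE(V-x)^+$, because $X\le0$ when $J=1$.

Since $\tau$ is independent of $U$, and since $W\le U$ and $W_1\ge U-\tau$,
\begin{equation}\label{sand}
\EE(\tau\wedge y)\,\bar F(x+y)\le\Phi(x),\qquad \PP(\tau\le y)\,\Phi(x)\le\EE\tau\,\bar F(x-y)\qquad(y>0).
\end{equation}
Letting $x\to\infty$ and then $y\to\infty$, we get $\Phi\sim\EE\tau\,\bar F$ whenever one of the functions $\Phi$ and $\bar F$ is long-tailed.

\paragraph{Part (a).}
Put $H(y)=\PP(I=1,\ W>y)$ and $M_x=\sup_{y\le x}H(y)/\bar B^r(y)<\infty$. Then
\[
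\Psi(x)=\EE H(x-\sigma^r)\le M_x\,\overline{B^r*B^r}(x).
\]
So \eqref{balance} gives $\Phi(x)\le C(M_x+1)\bar B^r(x)$. Since $H(y)\le\PP(D>y)\bar F(y)$, the first inequality in \eqref{sand} yields
\[
H(y)\le C'\,\PP(D>y)\,(M_y+1)\,\bar B^r(y)\qquad(y>1).
\]
Choose $y_0>1$ with $C'\PP(D>y_0)\le\frac12$. Then $M_x\le\max\{M_{y_0},(M_x+1)/2\}$, so $M_x$ is bounded. The last display now gives $H=o(\bar B^r)$, and hence $\Psi\sim p\bar B^r$.

The variable $V$ is independent of $(J,X)$. By dominated convergence, the last term of \eqref{balance} divided by $\EE(\sigma-x)^+$ tends to $cq$. Thus $\Phi\sim\EE\sigma\,(p+cq)\bar B^r$, and (a) follows.

\paragraph{Part (b).}
Here \eqref{balance} and \eqref{sand} give $\rho_1\Psi\sim\bar F$. For every $y>0$,
\[
p\,\bar B^r(x)\le\Psi(x)\le p\,\bar B^r(x-y)+\PP(D>y)\,\overline{F*B^r}(x).
\]
The left inequality gives $\limsup\rho_1p\bar B^r/\bar F\le1$. In particular $\bar B^r\le C\bar F$, so $\overline{F*B^r}\le C\,\overline{F*F}\le C'\bar F$. Divide the right inequality by $\bar F(x-y)\sim\bar F(x)$, and let $x\to\infty$ and then $y\to\infty$. This gives $\liminf\rho_1p\bar B^r/\bar F\ge1$. \qed

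\end{document}
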